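\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\mR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tW}{\tilde W}
\title{One Convex Problem in the Plane That Slows Down Proximal-Correction and Every Convergent Stationary Linear Splitting Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On Lipschitz convex problems, the last iterate of the distributed Proximal-Correction Algorithm has objective error $o(k^{-1/2})$, while the centralized proximal point algorithm achieves $O(1/k)$. We show that no constant-coefficient redesign removes this loss. Given any positive sequence $\varepsilon_k\to0$, we construct two convex, Lipschitz, continuously differentiable functions on $\mR^2$ with the same unique minimizer. This one pair is hard for every method that has finite memory, combines local resolvents through fixed linear maps, and converges from all states on all solvable convex problems in the plane. Each run of such a method either converges linearly, or has infinite length and an objective error above $\varepsilon_k/\sqrt k$ for infinitely many $k$. The second case occurs for almost every initial state near the solution. Dimension two is necessary: on the line, Proximal-Correction has residual $O(1/k)$. For the usual mixing matrices, this rate holds with an absolute constant after a transient whose sharp length is $H\log H$, where $1/H$ is the least eigenvalue of a grounded Laplacian of the network.
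\end{abstract}

\section{Introduction}
Let $N\ge2$ agents communicate over a connected undirected graph, and let agent $i$ hold a maximal monotone operator $T_i:\mR^n\rightrightarrows\mR^n$. Their common task is to
\begin{equation}\label{P}
\text{find}\quad z\in\mR^n\quad\text{with}\quad 0\in\sum_{i=1}^NT_i(z).
\end{equation}
We call \eqref{P} a \emph{convex problem} if $T_i=\partial f_i$ for closed proper convex functions $f_i$, and we then write $F=\sum_if_i$.

Gong and Zhang \cite{GZ} solve \eqref{P} by adding a cumulative correction to a distributed proximal point step. Their Proximal-Correction Algorithm converges for every constant penalty parameter. They give a rate only under a Lipschitz condition on the inverse of a primal-dual operator. For convex problems the iteration coincides with P-EXTRA, whose optimality residuals are $o(k^{-1/2})$ without any such condition \cite{SLWY}. When the $f_i$ are Lipschitz, the objective error obeys the same bound. The centralized proximal point algorithm (PPA) \cite{Roc76} does better, with objective error $O(1/k)$ \cite{Guler}. We ask whether a sharper analysis, other parameters, or a different correction term could close this gap on a fixed problem in $\mR^n$.

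The closest lower bounds are the following. Douglas--Rachford splitting spirals slowly on two nearly parallel lines \cite{BBNPW}. Davis and Yin \cite{DY1} placed infinitely many such pairs in orthogonal planes, and showed that the exponent $1/2$ is sharp for that method in $\ell^2$. In the plane, exact worst-case residuals are known for PPA on monotone operators \cite{GY} and for Douglas--Rachford splitting \cite{AZ}. Golowich et al.\ \cite{GPDO,GPD} proved lower bounds of order $k^{-1/2}$ for classes of stationary gradient-type methods on games. The finite-dimensional examples in these works are linear and change with the number of iterations. On any single linear problem in finite dimension, a convergent linear iteration converges geometrically.

Our results have the following features.
\begin{enumerate}[(1)]
\item For a given $\varepsilon_k\to0$, one convex problem in $\mR^2$ rules out the rate $O(\varepsilon_k/\sqrt k)$ (Theorem \ref{thm_main}). The problem does not depend on the horizon, the network or the penalty parameter. Hence the bound $o(k^{-1/2})$ for Proximal-Correction cannot be improved by any prescribed factor.
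\item The same problem works for all convergent stationary methods in the sense of Definitions \ref{def_method} and \ref{def_conv}. These may use any finite memory, any finite number of resolvent evaluations and communication rounds per iteration, uncoordinated penalties, and fixed preconditioners. The lower bound holds along a subsequence of every run that does not converge linearly. Almost all runs that start near the solution are of this kind.
\item No such example exists for $n=1$. There Proximal-Correction has residual $O(1/k)$, and for the usual mixing matrices we determine when the constant becomes independent of the network (Theorem \ref{thm_line}).
\end{enumerate}
We know of no earlier example with property (2). It rests on a normal form (Proposition \ref{prop_normal}): near one degenerate problem, every convergent stationary method performs the same two-dimensional descent--ascent iteration, up to a choice of metric.

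Section 2 defines the class of methods. Section 3 constructs the example. Section 4 proves the two theorems, and Section 5 concludes. One technical proof is given in the Appendix.

\section{Preliminaries}
\subsection{Notions and Notations}
We write $\1$ for the vector of ones and $\Vert x\Vert_A^2=\langle x,Ax\rangle$ for $A\succ0$. Matrices carry the Frobenius inner product. A superscript $+$ marks the value after one iteration. We also put
\[
S=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]

\begin{defi}[stationary method]\label{def_method}
A stationary method has a state $s\in\mR^d$ and makes $\ell$ resolvent calls per iteration. Call $j$ is addressed to agent $i_j$, and every agent is called at least once. One iteration computes, for $j=1,\dots,\ell$,
\[
u_j=B_js+\sum_{l<j}L_{jl}z_l,\qquad z_j=(I+P_jT_{i_j})^{-1}(u_j),\qquad v_j=P_j^{-1}(u_j-z_j),
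\]
and then sets $s^+=As+\sum_jE_jz_j$. Here $A,B_j,E_j,L_{jl}$ are arbitrary fixed real matrices, and the $P_j$ are fixed symmetric positive definite $n\times n$ matrices.
\end{defi}

Thus $v_j\in T_{i_j}(z_j)$, and $z_j,v_j,s^+$ are Lipschitz functions of $s$. We denote by $z_j^k$ the points computed in the $k$th iteration. The optimality residual of a state is
\[
\res(s)=\max_{j,l}\Vert z_j-z_l\Vert+\max\Vert v_{j_1}+\dots+v_{j_N}\Vert,
\]
where the second maximum runs over all choices of one call $j_i$ to each agent $i$.

\begin{defi}[convergent method]\label{def_conv}
Let $n=2$. A stationary method is convergent if, for every solvable convex problem and every $s^0\in\mR^d$, the sequence $\{s^k\}$ converges and $\res(s^k)\to0$.
\end{defi}

In particular, on a solvable convex problem every fixed state of a convergent method has residual zero. The two definitions are modelled on the unconditionally convergent resolvent splittings of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT}. We allow repeated calls and matrix coefficients.

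Suppose that all $f_i$ are $\Lambda$-Lipschitz and that $z^*$ minimizes $F$. Then
\[
f_i(z_j)-f_i(z^*)\le\langle v_{j_i},z_j-z^*\rangle+2\Lambda\Vert z_j-z_{j_i}\Vert,
\]
and summing over $i$ gives
\begin{equation}\label{obj_res}
F(z_j)-F(z^*)\le\left(\Vert z_j-z^*\Vert+2N\Lambda\right)\res(s).
\end{equation}
A lower bound on the objective error is therefore also a lower bound on the residual.

\subsection{Examples and Assumptions}
Whenever we discuss Proximal-Correction, we impose the conditions of \cite{GZ} on its mixing matrices.

\begin{ass}\label{ass_W}
The symmetric matrices $W,\tW\in\mR^{N\times N}$ vanish off the edges and the diagonal, and
\[
W\1=\tW\1=\1,\quad {\rm null}\{\tW-W\}={\rm span}\{\1\},\quad \tW\succ0,\quad \tfrac12(I+W)\succcurlyeq\tW\succcurlyeq W.
\]
\end{ass}

Put $C=\tW-W$ and $D=I+W-2\tW$. Both matrices are positive semidefinite and annihilate $\1$.

\begin{examp}[Proximal-Correction]
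Stack the agents' vectors as rows of $N\times n$ matrices, and let $T$ act row by row. For $\alpha>0$, the algorithm of \cite{GZ} reads
\begin{equation}\label{PC}
Z^{k+1}=(I+\alpha T)^{-1}\bigl(\tW Z^k-\sqrt C\,Y^k\bigr),\qquad Y^{k+1}=Y^k+\sqrt C\,Z^{k+1},
\end{equation}
with $Y^0=\sqrt C\,Z^0$. It is a stationary method on the state space $\cX=\{(Z,Y):\1^\top Y=0\}$. It is convergent by Lemma \ref{lem_PC} below.
\end{examp}

\begin{examp}
Douglas--Rachford splitting and the methods of \cite{Ryu,MT}, with constant parameters in their convergence ranges, are convergent stationary methods. Definition \ref{def_method} also allows constant momentum, inner loops of fixed length, directed communication and a central coordinator. Periodic parameters or graphs are covered by treating one period as one iteration. Our lower bound applies to each such scheme that satisfies Definition \ref{def_conv}.
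\end{examp}

\section{Design of the Example}
The functions $|y+\omega x|$ and $|y-\omega x|$ have kinks along two lines that meet at an angle of about $2\omega$. We want to reproduce this configuration at infinitely many scales around the origin, with rapidly decreasing angles. The passage between scales must be so gentle that no method can jump over one. We therefore work with the partial conjugate in $y$ \cite[\S33]{Roc70}. Since
\[
|y+\omega x|=\max_{|a|\le1}\{\omega xa+ay\},
\]
a small tilt of the kink corresponds to the smooth and small saddle function $\omega xa$.

\subsection{A Saddle Function with Infinitely Many Scales}
\begin{lem}\label{lem_chi}
There is a smooth function $\chi(x,a)$ on $\mR^2$, convex in $x$ and concave in $a$, such that:
\begin{enumerate}[(a)]
\item $\chi=0$ on the disc of radius $1/2$ about the origin, and $\partial_a^2\chi<0$ for $|a|>1/2$;
\item $\chi(x,a)-xa$ has bounded first and second derivatives, and $|\partial_x\chi-a|\le1$;
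\item $\chi(x,0)\ge(|x|-2)_+$ and $\chi(0,a)\le-(|a|-2)_+$.
\end{enumerate}
\end{lem}
\begin{proof}
Let
\[
\chi_0(x,a)=\min_{|t|\le1}\{(x+t)a+|x+t|\}.
\]
This function is concave in $a$, as a minimum of affine functions. It is convex in $x$, because the expression in braces is jointly convex in $(x,t)$. It vanishes on $[-1,1]^2$, and
\[
\chi_0(x,0)=(|x|-1)_+,\qquad \chi_0(0,a)=-(|a|-1)_+ .
\]
Moreover, $\chi_0-xa=\min_{|t|\le1}\{ta+|x+t|\}$ is $1$-Lipschitz in each variable.

Convolve $\chi_0$ with a smooth radial probability density supported in the disc of radius $1/2$. This preserves convexity in $x$, concavity in $a$ and the term $xa$, and it changes the values by less than $1$. Then subtract a smooth convex function $\psi(a)$ that vanishes on $[-1/2,1/2]$, has $\psi''>0$ elsewhere, and has $\psi',\psi''$ bounded. The result satisfies (a) and (b). For (c), note in addition that $\chi(\cdot,0)$ and $-\chi(0,\cdot)$ are convex and vanish near $0$, so they are nonnegative.
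\end{proof}

Fix a positive sequence $\varepsilon_k\to0$. Starting from $\delta_0=1/2$, choose for $m=1,2,\dots$
\begin{equation}\label{scales}
r_m=\delta_{m-1}^2,\qquad 0<\omega_m\le r_m^3,\qquad \delta_m=\omega_mr_m,
\end{equation}
with $\omega_m$ so small that
\begin{equation}\label{eps}
\varepsilon_k\le r_m^3\quad\text{for all } k\ge1/\omega_m .
\end{equation}
Since $\omega_1\le1/64$ and $\omega_{m+1}\le\omega_m^6$, we have $\sum_m\omega_m\le1/2$ and $\sum_{l>m}\omega_l\le\omega_m^2$. Define
\[
K(x,a)=\sum_{m\ge1}\omega_m\delta_m^2\,\chi(x/\delta_m,\,a/\delta_m).
\]
The $m$th term vanishes on the disc of radius $\delta_m/2$, and its Hessian is $O(\omega_m)$ everywhere. Hence $K\in C^2(\mR^2)$, and $K$, $\nabla K$, $\nabla^2K$ vanish at the origin. The function $K$ is convex in $x$. It is strictly concave in $a$, since $\partial_a^2K<0$ for $a\ne0$.

On the disc $\Vert(x,a)\Vert\le\delta_{m-1}/2$ the first $m-1$ terms vanish. Lemma \ref{lem_chi}(b) therefore gives, on this disc and with constants independent of $m$,
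\begin{equation}\label{K_est}
\nabla^2K=O(\omega_m),\qquad \nabla K(x,a)=\omega_m(a,x)+O\bigl(\omega_m^2(r_m+\Vert(x,a)\Vert)\bigr).
\end{equation}
By Lemma \ref{lem_chi}(c), for all $m$, $x$ and $a$,
\begin{equation}\label{K_axes}
K(x,0)\ge\omega_m\delta_m(|x|-2\delta_m)_+,\qquad K(0,a)\le-\omega_m\delta_m(|a|-2\delta_m)_+ .
\end{equation}

\subsection{The Local Objective Functions}
Let $f(x,y)=\max_{|a|\le1}\{K(x,a)+ay\}$. Two agents receive $f$ and its mirror image:
\begin{equation}\label{example}
f_1(x,y)=f(x,y),\qquad f_2(x,y)=f(x,-y),\qquad f_3=\dots=f_N=0 .
\end{equation}

\begin{lem}\label{lem_f}
The function $f$ is convex, $2$-Lipschitz and continuously differentiable. Its unique minimizer is the origin, and $f(0)=0$. If $a=\partial_yf(x,y)$ satisfies $|a|<1$, then
\begin{equation}\label{graph}
\bigl(\partial_xf(x,y),\,-y\bigr)=\nabla K(x,a).
\end{equation}
Furthermore,
\begin{equation}\label{F_low}
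F(x,y)\ge2K(x,x)\quad\text{for } |x|\le1,\ y\in\mR .
\end{equation}
\end{lem}
\begin{proof}
As a maximum of convex functions, $f$ is convex. The maximizer $a$ is unique, so Danskin's theorem shows that $f$ is differentiable, with $\nabla f=(\partial_xK(x,a),a)$. A differentiable convex function is $C^1$. The Lipschitz bound follows from $|\partial_xK|\le\sum_m\omega_m(1+\delta_m)\le1$. At an interior maximizer we have $\partial_aK+y=0$, which gives \eqref{graph}.

By \eqref{K_axes}, $f(0)=0$, and $f(x,y)\ge K(x,0)>0$ for $x\ne0$. For $y\neq0$ we have $f(0,y)>0$, because $K(0,a)=o(a)$. Finally, the choice $a=x$ in both $f(x,y)$ and $f(x,-y)$ yields \eqref{F_low}.
\end{proof}

\section{Convergence Analysis}
We first recall the upper bound for Proximal-Correction. We then derive the normal form, prove the lower bound (Theorem \ref{thm_main}), and treat the case $n=1$ (Theorem \ref{thm_line}).

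Give $\cX$ the inner product $\langle Z,\tW Z'\rangle+\langle Y,Y'\rangle$, and put
\[
\cA(Z,Y)=\Bigl(\tW^{-1}\bigl(\alpha T(Z)+DZ+\sqrt C\,Y\bigr),\ -\sqrt C\,Z\Bigr).
\]
For the iterates \eqref{PC}, write $\xi^k=(Z^k,Y^k)$, $g^k=\xi^{k-1}-\xi^k$ and $\rho_k=\Vert g^k\Vert$. The next lemma collects known facts \cite{GZ,Roc76,SLWY}.

\begin{lem}\label{lem_PC}
Let Assumption \ref{ass_W} hold, let \eqref{P} be solvable, and let $\xi^0\in\cX$. Then $\{\xi^k\}$ converges to a zero of $\cA$. For every zero $\xi^*$ and every $k\ge1$,
\begin{equation}\label{fejer}
\Vert\xi^k-\xi^*\Vert^2+\rho_k^2\le\Vert\xi^{k-1}-\xi^*\Vert^2,\qquad \rho_{k+1}^2+\Vert g^{k+1}-g^k\Vert^2\le\rho_k^2 .
\end{equation}
The residual in the $k$th iteration is $O(\rho_k)=o(k^{-1/2})$. For Lipschitz convex $f_i$, so is the objective error.
\end{lem}
\begin{proof}
The operator $\cA$ is monotone on $\cX$, and it has a zero by \cite[Lemma 4.1]{GZ}. Since $I-\tW-C=D$, the recursion \eqref{PC} is equivalent to $g^{k+1}\in\cA(\xi^{k+1})$. Thus $I+\cA$ is onto, $\cA$ is maximal, and \eqref{PC} is PPA for $\cA$, which converges \cite{Roc76}. Monotonicity gives \eqref{fejer}. Hence $\rho_k$ is nonincreasing and square summable, so $\rho_k=o(k^{-1/2})$.

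Let $V^k\in T(Z^k)$ collect the vectors $v_i^k$. The two components of $g^k$ satisfy $\1^\top g_1^k=\alpha\1^\top V^k$ and $g_2^k=-\sqrt C\,Z^k$. This bounds the residual, and \eqref{obj_res} bounds the objective error.
\end{proof}

\subsection*{Normal Form of a Convergent Stationary Method}
Let $n=2$, and fix a convergent stationary method. We first discard the part of the state that the calls never see. Let
\[
\mathcal U=\{s:As=s,\ B_js=0\text{ for all }j\}.
\]
Adding an element of $\mathcal U$ to $s^0$ adds it to every $s^k$ and changes no call. The method therefore descends to a convergent stationary method on $\mR^d/\mathcal U$. Suppose that $B_js=0$ for all $j$ and $t=As-s\in\mathcal U$. With all $T_i=0$, the run from $s$ is $s^k=s+kt$, so $t=0$ and $s\in\mathcal U$. After passing to the quotient we may thus assume that
\begin{equation}\label{reduced}
As=s\ \text{ and }\ B_js=0\text{ for all }j\quad\Longrightarrow\quad s=0 .
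\end{equation}

Suppose that $T_3=\dots=T_N=0$. Let $\cI$ be the set of calls to agents $1$ and $2$. Put $\sigma_j=1$ if $i_j=1$, and $\sigma_j=-1$ if $i_j=2$. For $j\in\cI$, define $\zeta_j=(x_j,a_j)$ and $h_j=(h_{j,1},h_{j,2})$ by
\begin{equation}\label{coords}
z_j=(x_j,\,-\sigma_jh_{j,2}),\qquad v_j=(h_{j,1},\,\sigma_ja_j),
\end{equation}
and let $h=(h_j)_{j\in\cI}$. For $j\notin\cI$, we still write $x_j$ for the first coordinate of $z_j$. The \emph{axis problem} is the one in which $f_1$ and $f_2$ are both the indicator function of $\mR\times\{0\}$. It corresponds to $h=0$.

\begin{propo}\label{prop_normal}
Consider a convergent stationary method satisfying \eqref{reduced}. There are linear coordinates $s\leftrightarrow(\zeta,w)$ with $\zeta=(p,q)\in\mR^2$, a norm for $w$, constants $\theta\in(0,1)$ and $c>0$, and $2\times2$ matrices $G_j$, all independent of $T_1$ and $T_2$, such that:
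\begin{enumerate}[(a)]
\item for one iteration, and also for the difference of two iterations,
\[
\zeta^+=\zeta+\sum_{j\in\cI}G_jh_j,\qquad \Vert w^+\Vert\le\theta\Vert w\Vert+c\Vert h\Vert;
\]
\item $\Vert\zeta_j-\zeta\Vert$ for $j\in\cI$, and $|x_j-p|$ for all $j$, are at most $c(\Vert w\Vert+\Vert h\Vert)$;
\item $\sum_{j\in\cI}G_j=-MS$, where $M$ is symmetric positive definite.
\end{enumerate}
The states with $w=0$ are the fixed states of the axis problem.
\end{propo}
\begin{proof}
{\bf Step 1: coordinates.} For $j\in\cI$, the equation $u_j=z_j+P_jv_j$ determines $\zeta_j$ linearly from $(u_j,h_j)$, because $(P_j)_{22}>0$. For $j\notin\cI$, we have $z_j=u_j$ and $v_j=0$. By induction on $j$, all $z_j$ and $v_j$ are fixed linear functions of $(s,h)$, and so is
\[
s^+=A_0s+\sum_{j\in\cI}\tilde E_jh_j .
\]
Conversely, for any $(s,h)$, these formulas describe an actual iteration for all operators satisfying $v_j\in T_{i_j}(z_j)$ for every $j$.

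The matrix $A_0$ is the iteration matrix of the axis problem, so its powers converge. Their limit $\Pi$ is the projection onto $\ker(I-A_0)$ along ${\rm range}(I-A_0)$. On this range the spectral radius of $A_0$ is less than $1$. Choose a norm there in which $A_0$ has norm at most $\theta<1$.

If $s\in\ker(I-A_0)$, then its residual for the axis problem is zero. Hence there is $(p,q)$ with $z_j=(p,0)$ for all $j$ and $a_j=q$ for all $j\in\cI$. If $p=q=0$, then all $u_j$ and $z_j$ vanish, and $s=0$ by \eqref{reduced}. So $s\mapsto(p,q)$ is injective on the kernel.

For a general $s$, let $\zeta(s)$ be the pair $(p,q)$ belonging to $\Pi s$, and let $w=s-\Pi s$. Define $G_j$ by $G_jb=\zeta(\tilde E_jb)$. Statements (a) and (b) follow by linearity.

{\bf Step 2: $G=\sum_jG_j$ is invertible.} Suppose that $Gb=0$, where $b=(b_1,b_2)$. Then $\sum_j\tilde E_jb\in{\rm range}(I-A_0)$, so some $s$ satisfies $s=A_0s+\sum_j\tilde E_jb$. Compute $z_j,v_j$ from this $s$ and from $h_j=b$. For $\Lambda$ large, they satisfy $v_j\in\partial f_{i_j}(z_j)$ for the solvable problem
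\[
f_1=|b_1x+\Lambda|+\Lambda|y+b_2|,\qquad f_2=|b_1x+\Lambda|+\Lambda|y-b_2| .
\]
Thus $s$ is a fixed state of this problem, and $\res(s)\ge2|b_1|+2|b_2|$. It follows that $b=0$. In particular $\zeta(\cdot)$ maps onto $\mR^2$, so $(\zeta,w)$ are indeed coordinates.

{\bf Step 3: $M=-GS$ is positive definite.} For small $\mu>0$, we test the method on three solvable problems. The first has $f_1=f_2=\mu x^2/2+y^2/(2\mu)$. In the other two, $f_1$ and $f_2$ are the indicator functions of the lines $y=\mp\mu x$ and $y=\pm\mu x$, respectively. In these problems $h_j=\mu Q\zeta_j$, with $Q=S$ in the first and $Q=\pm SJ$ in the other two.

The iteration is then linear, with a matrix $A_0+\mu A_1+O(\mu^2)$ that is analytic in $\mu$. In the coordinate $\zeta$, the restriction of $\Pi A_1$ to $\ker(I-A_0)$ is $GQ=-MSQ$. The eigenvalue $1$ of $A_0$ is semisimple. By first-order perturbation theory \cite[Ch.~II, Theorem 2.3]{Kato}, each eigenvalue $\lambda$ of this restriction gives an eigenvalue $1+\mu\lambda+o(\mu)$ of the iteration matrix. Convergence forces ${\rm Re}\,\lambda\le0$.

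The choices $Q=\pm SJ$ give ${\rm tr}(MJ)=0$, which means that $M$ is symmetric. The choice $Q=S$ then gives $M\succcurlyeq0$. By Step 2, $M\succ0$.
\end{proof}

\subsection*{Lower Bound for All Convergent Stationary Methods}
\begin{thm}\label{thm_main}
Let $N\ge2$, let $\varepsilon_k\to0$ be positive, and let $f_1,\dots,f_N$ be given by \eqref{example}, so that $\min F=F(0)=0$. For every convergent stationary method, the following statements hold.
\begin{enumerate}[(a)]
\item From each initial state, either all sequences $\{z_j^k\}$ converge to $0$ at a linear rate, or
\begin{equation}\label{slow}
\limsup_{k\to\infty}\frac{\sqrt k\,F(z_j^k)}{\varepsilon_k}=\infty\quad\text{and}\quad\sum_k\Vert z_j^{k+1}-z_j^k\Vert=\infty\qquad\text{for every }j.
\end{equation}
\item There is a neighborhood of the zero state, depending on the method, in which \eqref{slow} holds for Lebesgue-almost every initial state.
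\end{enumerate}
For Proximal-Correction under Assumption \ref{ass_W}, with any $\alpha>0$ and with $Y^0=\sqrt C\,Z^0$, relation \eqref{slow} holds for almost every $Z^0$ in some neighborhood of $0$.
\end{thm}
\begin{proof}
The statements lift from the quotient by $\mathcal U$, so we assume \eqref{reduced}. The proof has four steps. Step 1 shows that a run which is not linearly convergent cannot skip any scale. It is the invariant-cone argument of invariant manifold theory \cite{HPS}. Step 2 follows such a run through scale $r_m$, and Step 3 deduces \eqref{slow}. Step 4 shows that the remaining runs are rare.

We write $|\zeta|=\Vert\zeta\Vert_{M^{-1}}$. Implied constants may depend on the method, but not on $m$.

{\bf Step 1.} Every run converges to a fixed state with residual zero. At that state $z_j=v_j=0$ for all $j$, by Lemma \ref{lem_f}. Hence $s^k\to0$ by \eqref{reduced}. Each $\zeta_j$ is a Lipschitz function of $s$ that vanishes at $s=0$. By \eqref{graph} and \eqref{coords},
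\[
h_j=\nabla K(\zeta_j)\qquad(j\in\cI)
\]
for all small states.

Put $\eta=(1-\theta)/8$. Since $\nabla^2K$ is continuous and vanishes at $0$, Proposition \ref{prop_normal}(a) provides a ball $\mathcal B$ about $0$ with the following property. The difference $(\Delta\zeta,\Delta w)$ of any two states in $\mathcal B$ satisfies
\begin{equation}\label{diff}
\begin{aligned}
|\Delta\zeta^+-\Delta\zeta|&\le\eta\left(|\Delta\zeta|+\Vert\Delta w\Vert\right),\\
\Vert\Delta w^+\Vert&\le\theta\Vert\Delta w\Vert+\eta\left(|\Delta\zeta|+\Vert\Delta w\Vert\right).
\end{aligned}
\end{equation}
As $\theta+2\eta=1-6\eta$, we obtain
\begin{equation}\label{cone}
\Vert\Delta w\Vert<|\Delta\zeta|\quad\Longrightarrow\quad\Vert\Delta w^+\Vert<(1-2\eta)|\Delta\zeta|\le|\Delta\zeta^+| .
\end{equation}

Suppose that the run stays in $\mathcal B$ for $k\ge k_0$, and compare it with the zero run. If $|\zeta^k|\le\Vert w^k\Vert$ for all $k\ge k_0$, then \eqref{diff} gives $s^k=O((1-6\eta)^k)$. We call such a run \emph{fast}. Its points $z_j^k$ converge linearly. If the run is not fast, then \eqref{cone} gives
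\begin{equation}\label{noskip}
\Vert w^k\Vert<|\zeta^k|\quad\text{and}\quad|\zeta^{k+1}|\ge\tfrac34|\zeta^k|\qquad\text{for all large }k .
\end{equation}

{\bf Step 2.} Assume \eqref{noskip}. Let $m$ be large, and abbreviate $r=r_m$ and $\omega=\omega_m$. Since $\zeta^k\to0$, there is a time $t$ with
\[
\tfrac34r\le|\zeta^t|\le r,\qquad\Vert w^t\Vert\le r .
\]
Put $l_*=\lfloor r/\omega^2\rfloor$ and $\mathcal R=I-\omega MJ$. We have
\[
M^{-1/2}\mathcal RM^{1/2}=I-\omega\sqrt{\det M}\,J .
\]
In the norm $|\cdot|$, the map $\mathcal R$ is therefore a rotation through the angle $\arctan(\omega\sqrt{\det M})$, multiplied by $(1+\omega^2\det M)^{1/2}$. For $l\le l_*$, the $l$th power of this factor is $1+O(r)$. We claim that, for $0\le l\le l_*$,
\begin{equation}\label{window}
\Vert w^{t+l}\Vert\le\theta^lr+O(\omega r),\qquad\zeta^{t+l}=\mathcal R^l\zeta^t+O(r^2).
\end{equation}

Suppose that $|\zeta^{t+i}|$ and $\Vert w^{t+i}\Vert$ are at most $2r$ for $0\le i<l$. At those times $\zeta_j=O(r)$. Because $r=\delta_{m-1}^2$, these points lie in the disc where \eqref{K_est} applies. Thus $h=O(\omega r)$, and Proposition \ref{prop_normal}(a) yields the bound on $w$ in \eqref{window} up to index $l$. By \eqref{K_est} and Proposition \ref{prop_normal}(b), at time $t+i$,
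\[
h_j=\omega(q,p)+O\bigl(\omega r(\theta^i+\omega)\bigr).
\]
Since $S(q,p)=J\zeta$, parts (a) and (c) of that proposition give
\[
\zeta^{t+i+1}=\mathcal R\zeta^{t+i}+O\bigl(\omega r(\theta^i+\omega)\bigr).
\]
The errors add up to $O(\omega r+\omega^2rl_*)=O(r^2)$. This proves \eqref{window} at index $l$, with constants independent of $l$. For large $m$, it follows that $|\zeta^{t+l}|$ and $\Vert w^{t+l}\Vert$ are again at most $2r$. The claim follows by induction.

{\bf Step 3.} Let $l_*/2\le l\le l_*$. Then $\Vert w^{t+l}\Vert+\Vert h\Vert=o(r)$, so $x_j=p+o(r)$ for every call $j$. In this range of $l$, the vector $\mathcal R^l\zeta^t$ makes a number of full turns of order $r/\omega\ge r^{-2}$, in steps whose angle tends to $0$. Hence there is $c_1>0$ such that, during each turn, $x_j$ takes a value above $c_1r$ and a value below $-c_1r$. The path of $z_j^k$ thus has length at least a constant times $r^2/\omega\ge1/r$. Letting $m\to\infty$ proves the second part of \eqref{slow}.

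Take an iteration $k$ in this range with $c_1r\le x_j=O(r)$. Integrating \eqref{K_est} along the diagonal and using \eqref{F_low}, we obtain, for large $m$,
\[
F(z_j^k)\ge2K(x_j,x_j)=2\omega x_j^2+O(\omega^2r^2)\ge c_1^2\,\omega r^2 .
\]
Moreover $k\ge l_*/2\ge r/(4\omega^2)\ge1/\omega$, so $\varepsilon_k\le r^3$ by \eqref{eps}. Therefore
\[
\frac{\sqrt k\,F(z_j^k)}{\varepsilon_k}\ge\frac{c_1^2}{2\sqrt{r_m}}\longrightarrow\infty .
\]
This completes the proof of (a).

{\bf Step 4.} We construct an invariant neighborhood of $0$ inside $\mathcal B$. With $r=r_m$, $\omega=\omega_m$ and $\varrho=r^2$, let
\[
\Omega=\{s:\ |\zeta|\le\varrho,\ \Vert w\Vert\le c_2\omega\varrho\}.
\]
If $c_2\omega\le1$, then $h=O(\omega\varrho)$ on $\Omega$, with a constant independent of $c_2$. By Proposition \ref{prop_normal}(a), we can fix $c_2$ so that the bound on $w$ is preserved for all large $m$.

If $|\zeta|\le\varrho/2$, then $|\zeta^+|\le\varrho/2+O(\omega\varrho)\le\varrho$. Now let $|\zeta|\ge\varrho/2$. By \eqref{K_est} and Proposition \ref{prop_normal}(b), $h_j=\nabla K(\zeta)+O(\omega^2\varrho)$. Hence
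\[
|\zeta^+|^2=|\zeta|^2-2\bigl(p\,\partial_xK(p,q)-q\,\partial_aK(p,q)\bigr)+O(\omega^2\varrho^2).
\]
By convexity in $x$ and concavity in $a$, the expression in parentheses is at least $K(p,0)-K(0,q)$. Since $\delta_m\le r^4=o(\varrho)$, estimate \eqref{K_axes} bounds it below by a positive constant times $\omega\delta_m\varrho=\omega^2r\varrho$. This dominates the error term, because $\varrho=o(r)$. So, for large $m$, the set $\Omega$ is invariant and contained in $\mathcal B$.

The states in $\Omega$ that generate fast runs form a closed set, described by $|\zeta^k|\le\Vert w^k\Vert$ for all $k$. Consider two distinct states in $\Omega$ with the same $w$. By \eqref{cone}, their runs satisfy $|\Delta\zeta^k|\ge(1-2\eta)^k|\Delta\zeta^0|$, so they cannot both be $O((1-6\eta)^k)$. Each plane $w={\rm const}$ therefore contains at most one fast state of $\Omega$. Fubini's theorem gives (b).

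For Proximal-Correction, add a nonzero multiple of $(1,0)$ to every row of $Z^0$. This leaves $Y^0=\sqrt C\,Z^0$ unchanged, and it adds a fixed state of the axis problem with $p\ne0$. So it changes $\zeta$ and preserves $w$. Fubini's theorem along these lines proves the last statement.
\end{proof}

\begin{rem}
Stationarity cannot be dropped. Halpern's iteration, whose weights depend on $k$, gives every nonexpansive map with a fixed point an $O(1/k)$ fixed-point residual \cite{Lieder}. This applies to the map \eqref{PC}. Nor can the example have Lipschitz gradients. In that case, Douglas--Rachford splitting with a small step has objective error $O(1/k)$ \cite{DY2,LH}.
\end{rem}

\subsection*{Convergence Rate on the Line}
Now let $n=1$. Under Assumption \ref{ass_W}, define
\[
\kappa^2=\max\left\{\frac{x^\top\tW x}{x^\top Cx}:\ x\in\mR^N\setminus\{0\},\ x_i=0\text{ for some }i\right\},\qquad H=1+\kappa^2 .
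\]
For the usual choice $\tW=(I+W)/2$, we have $C=I-\tW$. Then $1/H$ is the least eigenvalue among the grounded Laplacians, that is, the matrices obtained by deleting one row and the matching column of $C$. For instance, $W=\1\1^\top/N$ gives $H=2N$.

The next proposition says that $\cA^{-1}$ is close to a subdifferential. Its proof is in the Appendix. Related ideas are the angle-bounded operators of \cite{BH} and the uniform bound on scaled projections in \cite{Stewart}.

\begin{propo}\label{prop_line}
Let $n=1$, let Assumption \ref{ass_W} hold, and let each $T_i$ be an increasing bijection of $\mR$ with $T_i(0)=0$. There are maps $b:\cX\to\cX$ and $\Psi:\cX\to[0,\infty)$, with $\Psi(0)=0$, such that for all $\xi,\xi'\in\cX$,
\[
\Vert\xi-b(\xi)\Vert\le\kappa\Vert\cA\xi\Vert,\qquad\langle\cA\xi'-\cA\xi,\,b(\xi)\rangle\le\Psi(\xi')-\Psi(\xi).
\]
\end{propo}

\begin{thm}\label{thm_line}
Let $n=1$ and $\alpha>0$, let Assumption \ref{ass_W} hold, and let \eqref{P} be solvable. Let $R$ be the distance from $\xi^0$ to the set of zeros of $\cA$.
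\begin{enumerate}[(a)]
\item Whenever the denominator is positive, Proximal-Correction satisfies
\[
\rho_k\le\frac{3R}{k-(\kappa+1)^2(4+\log k)} .
\]
\item If $\tW=(I+W)/2$, there are a solvable convex problem and a point $Z^0$, with $Y^0=\sqrt C\,Z^0$ and $R>0$, such that
\[
\rho_k=R\,H^{-1/2}(1-1/H)^{(k-1)/2}\qquad\text{for all }k\ge1 .
\]
\end{enumerate}
Consequently, for networks with $\tW=(I+W)/2$ and $H\to\infty$, the worst-case value of $k\rho_k/R$ at $k=\lceil cH\log H\rceil$ stays bounded if $c>1$ and tends to infinity if $0<c\le1$.
\end{thm}
\begin{proof}
{\bf Step 1.} We prove (a) for an arbitrary $\xi^0\in\cX$. Translate the variables and the graphs of the $T_i$ so that the zero nearest to $\xi^0$ is $0$, and $0\in T_i(0)$ for all $i$. For $0<\eta<1/2$, the map $(1-2\eta)(I+\alpha T_i)^{-1}+\eta I$ is the resolvent of an increasing bijection that vanishes at $0$. Each iterate depends continuously on $\eta$ as $\eta\to0$. We may therefore assume the hypotheses of Proposition \ref{prop_line}.

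Taking $\xi'=0$ in that proposition shows that $\Psi(\xi^k)\le\rho_k(R+\kappa\rho_k)\to0$. Put $\Theta_l=\sum_{k\ge l}\rho_k^2$, so that $\Theta_1\le R^2$. Summation by parts, the proposition and \eqref{fejer} give
\begin{align*}
\Theta_{l+1}&=\sum_{k\ge l}\langle g^{k+1},\xi^k-\xi^{k+1}\rangle=\langle g^l,\xi^l\rangle+\sum_{k\ge l}\langle g^{k+1}-g^k,\xi^k\rangle\\
&\le R\rho_l+\kappa\sum_{k\ge l}\rho_k\Vert g^{k+1}-g^k\Vert\le R\rho_l+\kappa\sqrt{\Theta_l}\,\rho_l .
\end{align*}
Adding $\rho_l^2\le\rho_l\sqrt{\Theta_l}$, and writing $\lambda=\kappa+1$, we obtain
\begin{equation}\label{tail}
\Theta_l\le\rho_l\bigl(R+\lambda\sqrt{\Theta_l}\bigr).
\end{equation}

{\bf Step 2.} Fix $k$ with $\rho_k>0$ and $\tau=\lambda^2(4+\log k)<k$. Put $\beta_l=\Theta_l/R^2$. By \eqref{tail},
\[
\beta_l-\beta_{l+1}\ge\frac{\beta_l^2}{(1+\lambda\sqrt{\beta_l})^2}.
\]
The function $(1+\lambda\sqrt t)^2/t^2$ is decreasing. Hence, for $l\le k$ and $X=1/\beta_l$,
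\[
l-1\le\int_{\beta_l}^1\frac{(1+\lambda\sqrt t)^2}{t^2}\,dt\le X-1+4\lambda\sqrt X+\lambda^2\log X .
\]
Since $4\lambda\sqrt X\le X+4\lambda^2$, we get $l\le2X+\tau$ if $X\le k$. The same inequality is trivial if $X>k$. Choosing $l=\lceil(k+\tau)/2\rceil$ gives
\[
\rho_k^2\le\frac{\Theta_l}{k-l+1}\le\frac{2R^2}{(l-\tau)(k-l+1)}\le\frac{8R^2}{(k-\tau)^2},
\]
which proves (a).

{\bf Step 3.} Let $\tW=(I+W)/2$ and $\vartheta=1-1/H$. Choose a unit vector $x$ that attains $\kappa^2$, with $x_{i_0}=0$. For $i\ne i_0$, it satisfies
\[
(\tW x)_i=\vartheta x_i,\qquad (Cx)_i=(1-\vartheta)x_i .
\]
Let $f_{i_0}$ be the indicator function of $\{0\}$, let the other functions vanish, and take $Z^0=x$. The only zero of $\cA$ is $0$. By \eqref{PC}, $Z^k=a_kx$ and $Y^k=b_k\sqrt C\,x$, where $a_0=b_0=1$ and
\[
a_{k+1}=\vartheta a_k-(1-\vartheta)b_k,\qquad b_{k+1}=\vartheta(a_k+b_k).
\]
The map $(ax,b\sqrt C\,x)\mapsto\sqrt\vartheta\,a+\mathrm i\sqrt{1-\vartheta}\,b$ is an isometry onto $\mathbb C$. It turns one iteration into multiplication by $\nu=\vartheta+\mathrm i\sqrt{\vartheta(1-\vartheta)}$. Since $|\nu|^2=\vartheta$ and $|1-\nu|^2=1-\vartheta$, statement (b) follows.

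Finally, let $k=\lceil cH\log H\rceil$ and $H\to\infty$. Part (a) gives $k\rho_k/R\le3c/(c-1)+o(1)$ for $c>1$. The problem in (b) has $k\rho_k/R\sim cH^{(1-c)/2}\log H$.
\end{proof}

\section{Conclusions}
For Lipschitz convex problems, the last-iterate bound $o(k^{-1/2})$ of Proximal-Correction cannot be improved, already in the plane. For each proposed improvement, a single problem refutes it for all convergent stationary methods. Its two nonzero functions even share their minimizer, so either agent alone could reach error $O(1/k)$ by PPA. Exact resolvents satisfy the inexactness criteria of \cite{GZ}, so no better rate can be guaranteed under those criteria either. On the line, the rate $O(1/k)$ is recovered after a transient governed by the network.

The lower bound \eqref{slow} concerns infinitely many iterations, not all of them, and we have proved that fast runs are exceptional only near the solution. Methods with nonlinear updates, aperiodic coefficients or unbounded memory lie outside Definition \ref{def_method}. It would be useful to know how little of these features suffices to reach $O(1/k)$.

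\appendix
\section{Proof of Proposition \ref{prop_line}}
Suppose that $\min_ix_i\le0\le\max_ix_i$. Then $x$ is a convex combination of $x-(\min_ix_i)\1$ and $x-(\max_ix_i)\1$, and each of these has a zero entry. Hence
\begin{equation}\label{poincare}
\Vert x\Vert_{\tW}\le\kappa\Vert\sqrt C\,x\Vert .
\end{equation}

Let $\xi=(Z,Y)$, $V=T(Z)$ and $\cA\xi=(g_1,g_2)$, so that $\1^\top\tW g_1=\alpha\1^\top V$. The map $\bar T=\alpha\sum_iT_i$ is an increasing bijection of $\mR$. Put $\bar z=\bar T^{-1}(\alpha\1^\top V)$. Let $\hat Z$ be the unique point of $Z+{\rm span}\{\1\}$ with $\1^\top T(\hat Z)=0$. Let $\hat Y\perp\1$ solve
\[
\sqrt C\,\hat Y=-\alpha T(\hat Z)-D\hat Z .
\]
Introduce the nonnegative convex functions
\[
\varphi(t)=\int_0^t\bar T^{-1}(u)\,du,\qquad\Gamma(Z)=\alpha\sum_i\int_0^{z_i}T_i(u)\,du+\tfrac12Z^\top DZ .
\]
Define $b(\xi)=(\bar z\1,\hat Y)$ and $\Psi(\xi)=\varphi(\alpha\1^\top V)+\Gamma(\hat Z)$. Clearly $\Psi\ge0$ and $\Psi(0)=0$.

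\textbf{First inequality.} Since $\sum_iT_i(\bar z)=\sum_iT_i(z_i)$, the number $\bar z$ lies between $\min_iz_i$ and $\max_iz_i$. By \eqref{poincare},
\[
\Vert Z-\bar z\1\Vert_{\tW}\le\kappa\Vert g_2\Vert .
\]
All entries of $V-T(\hat Z)$ have the same sign. Hence $\alpha(V-T(\hat Z))=(\1^\top\tW g_1)\pi$ for some probability vector $\pi$. Using $D\hat Z=DZ$, we find
\[
\sqrt C\,(Y-\hat Y)=\tW g_1-(\1^\top\tW g_1)\pi .
\]
Choose $x$ with $\sqrt C\,x=Y-\hat Y$ and $\pi^\top x=0$. Then \eqref{poincare} applies to $x$, and
\[
\Vert Y-\hat Y\Vert^2=x^\top\tW g_1\le\kappa\Vert Y-\hat Y\Vert\,\Vert g_1\Vert_{\tW} .
\]
The two estimates together give $\Vert\xi-b(\xi)\Vert\le\kappa\Vert\cA\xi\Vert$.

\textbf{Second inequality.} Mark the quantities belonging to $\xi'$ with primes. Since $g_2=-\sqrt C\,\hat Z$ and $\nabla\Gamma(\hat Z)=-\sqrt C\,\hat Y$,
\[
\langle\cA\xi'-\cA\xi,b(\xi)\rangle=\bar z\,\bigl(\alpha\1^\top V'-\alpha\1^\top V\bigr)+\nabla\Gamma(\hat Z)^\top(\hat Z'-\hat Z).
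\]
By the convexity of $\varphi$ and $\Gamma$, the right side is at most $\Psi(\xi')-\Psi(\xi)$.\qed

\end{document}
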